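# How Much Communication Does Distributed Reconstruction of Noisy Pooled Data Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ agents has a hidden bit, and $k=n^\theta$ or $k=\zeta n$ of these bits are one. A query reports a noisy sum over $n/2$ randomly drawn agents. Hahn-Klimroth and Kaaser reconstruct the bits with a greedy distributed algorithm. We ask how far this can be improved when the query nodes only announce their results, every agent knows her own edges, and the agents may run any interactive protocol.

For constant bit-flip probabilities, and for Gaussian noise of at most polynomial variance, we find a sharp threshold $m^\star$ for the number of queries. With $(1+\varepsilon)m^\star$ queries the agents need not exchange a single bit. With $(1-\varepsilon)m^\star$ queries some agent must send $n^{\Omega(1)}$ bits, whatever the computational power. Without noise we determine the exact exponent at every constant fraction of $m^\star$. The lower bound shows that the constant published for the greedy algorithm on the Z-channel is too small. We also analyze a two-step algorithm that passes the threshold on the Z-channel by using polynomial communication.

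**Index Terms:** Reconstruction, Pooled Data, Random Noise, Communication Complexity, Entropy Inequalities

## I. Introduction

Consider $n$ agents, exactly $k$ of which have hidden bit one. Each of $m$ query nodes draws $n/2$ agents with replacement and measures the sum of their bits. In the *noisy channel model*, every reading of a one is flipped with probability $p$ and every reading of a zero with probability $q$. In the *noisy query model*, Gaussian noise of variance $\lambda^2$ is added to the sum. We treat the *sublinear regime* $k=n^\theta$ with fixed $\theta\in(0,1)$, and the *linear regime* $k=\zeta n$ with fixed $\zeta\in(0,1)$. In the linear regime we put $\theta=1$.

Hahn-Klimroth and Kaaser [1] study a distributed algorithm for this setting. The query nodes send out their results once. Every agent turns the results into a score, and the agents sort themselves. A central decoder can be much more economical: without noise, $O(k)$ queries determine all bits [2], while the greedy algorithm uses order $k\ln n$.

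The agents together know everything that a central decoder knows. One might therefore hope to save queries by replacing the sorting step with a cleverer conversation. We prove that, beyond the choice of the best score, saving any constant fraction of the queries costs polynomially many bits per agent.

### A. Our Contribution

In a *$t$-bit protocol*, all query results are public, every agent knows how often she occurs in each query, and every agent may broadcast at most $t$ bits. Interaction and computation are unrestricted. The query nodes take no further part. Section II gives the formal definition.

We assume that $p,q\ge0$ are constants with $\kappa=1-p-q>0$, and that $\lambda\le n^{O(1)}$. Let $V=V_0+V_1$, where $V_0=k(1-k/n)$ and
$$V_1=\frac{kp(1-p)+(n-k)q(1-q)}{\kappa^2}\ \ \text{(noisy channel)},\qquad V_1=2\lambda^2\ \ \text{(noisy query)}.$$
Throughout, $c>0$ is a constant and
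$$m=(2c+o(1))\,V\ln n,\qquad c^\star=(1+\sqrt\theta)^2,\qquad \beta(c)=\theta-\frac{\max\{c-1+\theta,\,0\}^2}{4c}.$$
The exponent $\beta(c)$ is positive for $c<c^\star$ and negative for $c>c^\star$. We write w.h.p. for "with probability $1-o(1)$".

**Theorem 1 (Lower Bound).** *Let $c<c^\star$ and $0<\varepsilon<\beta(c)$. In both noise models and both regimes, every $t$-bit protocol with $t\le n^{\beta(c)-\varepsilon}$ recovers all hidden bits with probability $o(1)$.*

**Theorem 2 (Achievability).** *The following holds in both noise models and both regimes.*

*(a) If $c>c^\star$, then Algorithm 1, a $0$-bit protocol, recovers all hidden bits w.h.p.*

*(b) If $c\ge\max\{1-\theta,\ c^\star V_1/V\}+\varepsilon$ for a fixed $\varepsilon>0$, then Algorithm 2, an $O(m\ln n)$-bit protocol, recovers all hidden bits w.h.p.*

Hence $m^\star=2c^\star V\ln n$ is the sharp threshold for protocols with $n^{o(1)}$ bits per agent. Up to a factor $1+o(1)$, it takes the following values.

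| Setting | $m^\star/\ln n$ |
|---|---|
| Sublinear, Z-channel ($q=0$) | $2(1+\sqrt\theta)^2\,k/(1-p)$ |
| Sublinear, $q>0$ | $2(1+\sqrt\theta)^2\,q(1-q)\,n/\kappa^2$ |
| Linear, noisy channel | $8(q+\kappa\zeta)(1-q-\kappa\zeta)\,n/\kappa^2$ |
| Noisy query | $2(1+\sqrt\theta)^2\,(V_0+2\lambda^2)$ |

Without noise, the exponent in Theorem 1 is optimal for every $c$.

**Theorem 3 (Noiseless Trade-Off).** *Let $p=q=0$ and $c<c^\star$. The least $t$ for which a $t$-bit protocol recovers all hidden bits w.h.p. is $n^{\beta(c)+o(1)}$.*

For example, let $\theta=1/4$. Above $4.5\,k\ln n$ queries no communication is needed. At $3k\ln n$ queries the cost is $n^{5/32+o(1)}$ bits per agent. At $1.5\,k\ln n$ queries it is $k^{1+o(1)}$, which has the same exponent as publishing the entire graph.

Theorem 2(b) addresses the closing question of [1], which asks for a rigorous analysis of a two-step algorithm with error correction. On the Z-channel with $\theta=1/4$ and $p\le1/3$, the second step divides the number of queries by three.

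**Remark.** Let $\gamma=1-e^{-1/2}$. For the sublinear Z-channel, Theorem 1 of [1] states the first entry of our table with $4\gamma\approx1.574$ in place of $2$. The same constant appears in [2] for $p=0$. The greedy algorithm is an $O(\ln n)$-bit protocol, so Theorem 1 shows that these statements are incorrect.

The discrepancy can be traced to Eq. (2) of [1]. An agent with bit one has only $k-1$ other ones to meet in her queries. Over the roughly $\gamma mn/2$ draws in those queries, this lowers her expected score by about $\gamma\kappa m/2$. The gap between the expected scores is therefore asymptotic to $(1-\gamma)\kappa m/2$, and not to $\kappa m/2$.

### B. Related Work

The greedy algorithm goes back to Gebhard et al. [2]. Variants under noise are analyzed by Hahn-Klimroth, Kaaser and Rau [3] and by Li et al. [4]. The lower bounds in [4], [5] concern a central decoder, so they cannot detect the cost of distributing the computation. Efficient central decoders reach $O(k)$ noiseless queries on other pooling graphs [6]. We know of no earlier communication lower bound for pooled data.

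Communication lower bounds in statistics often assume that the players' inputs are independent given the parameter, as in Braverman et al. [7]. Inputs that are split by feature have been studied for correlations [8], sparse covariance matrices [9] and regression estimates [10]. In our problem the $n$ inputs are tied together by sum constraints. We must control this dependence finely enough to see just $n^{\beta(c)}$ misclassified agents.

Our tool is a subadditivity inequality for relative entropy. Such inequalities are dual to Brascamp–Lieb inequalities [11]. Carlen, Lieb and Loss [12] proved one with constant $2$ on the sphere, and Bristiel and Caputo [13] found the optimal constant for permutations. We need a constant $1+\mathrm{polylog}(N)/N$ for multinomial distributions with $N$ trials. The Gaussian model for such a bound is the sharp Young inequality [14].

The function $\beta$ and the constant $c^\star$ are familiar from the Hamming risk of variable selection [15], [16]. What is new here is their role in communication complexity. Algorithm 2 uses debiasing on a split sample, as in Ndaoud and Tsybakov [17], together with the standard device of cross-fitting.

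## II. Model

The ground truth $\sigma\in\{0,1\}^n$ is uniform among the vectors of weight $k$. Every query draws $\Gamma=n/2$ agents independently and uniformly. Let $A_{ai}$ be the number of times that query $a$ draws agent $i$, and let $A_i=(A_{ai})_{a\le m}$ be the *column* of agent $i$. The true sum of query $a$ is $T_a=\sum_iA_{ai}\sigma_i$. All parameters are known.

### A. Noisy Channel Model

Every draw is read through the channel independently, and the result $Y_a$ counts the draws that are read as one. Thus $Y_a\sim\mathrm{Bin}(\Gamma,r)$ with $r=q+\kappa k/n$, and the vector $Y$ is independent of $\sigma$. We put $Z_a=(Y_a-\Gamma r)/\kappa$. The law of total variance gives $V=nr(1-r)/\kappa^2$.

### B. Noisy Query Model

Here $Y_a$ is $T_a$ plus an independent $\mathcal N(0,\lambda^2)$ variable, and we put $Z_a=Y_a-k/2$.

In both models $Z_a$ has mean $0$ and variance $V/2$, and
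$$Z_a=\sum_i\left(A_{ai}-\tfrac12\right)\sigma_i+\xi_a,\tag{1}$$
where the noise terms $\xi_a$ are independent and centered given $(A,\sigma)$.

### C. Communication Model

For every value of $Y$ and of a shared random seed, a $t$-bit protocol specifies a binary tree. Each inner node names an agent and a function $\mathbb N_0^m\to\{0,1\}$. That agent broadcasts the value of the function on her column, and the value selects the next node. No agent is named more than $t$ times on any path. At the leaf, every agent guesses her own bit, possibly using her column. The protocol *succeeds* if all guesses are right.

Point-to-point messages can be simulated by broadcasts. The model therefore covers every network among the agents, and every coordinator that only processes what the agents send. It does not cover query nodes that keep computing with their own knowledge of the graph. Section V explains why this restriction is necessary.

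## III. Algorithms

*Weighted Thresholding.* The first algorithm counts every result with the multiplicity of its edge.

> **Algorithm 1**, run on a set $F$ of queries, with $c_F=|F|/(2V\ln n)$.
> 1. Agent $i$ computes $\psi_i=\frac2V\sum_{a\in F}Z_a(A_{ai}-\frac12)$.
> 2. She outputs $1$ if and only if $\psi_i>\big(c_F(1-2k/n)+1-\theta\big)\ln n$.

Ordering the agents by $\psi_i$ is the same as ordering them by $\sum_{a\in F}A_{ai}Z_a$. This sum involves only an agent's own queries, so it can also serve as the score in the sorting network of [1].

*Two-Step Reconstruction.* For a set $B$ of queries and an estimate $\tau\in\{0,1\}^n$, define the corrected value
$$\varphi_i(B,\tau)=\tau_i+\frac2{|B|}\sum_{a\in B}\left(A_{ai}-\tfrac12\right)\Big(Z_a-\sum_j\left(A_{aj}-\tfrac12\right)\tau_j\Big).$$
Agent $i$ can compute it once every agent $j$ has broadcast $\tau_j$ and, if $\tau_j=1$, her entries in $B$. This takes $O(|B|\ln n)$ bits per agent.

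> **Algorithm 2**, with a constant $J$ such that $c(1-1/J)>1-\theta$.
> 1. Split the queries into equal blocks $B_1,\dots,B_J$, discarding fewer than $J$ queries.
> 2. For each $j$, run Algorithm 1 on the queries outside $B_j$ to obtain $\tau^{(j)}$.
> 3. Agent $i$ outputs $1$ if and only if $\frac1J\sum_j\varphi_i(B_j,\tau^{(j)})>1/(1+\sqrt\theta)$.

Both algorithms run in polynomial time.

## IV. Analysis

We compare the true model with one in which the columns are independent given $(\sigma,Y)$. In the independent model, even a central decoder succeeds with probability at most $\exp(-n^{\beta(c)-o(1)})$. We show that a $t$-bit protocol can make up only $(t+1)\,\mathrm{polylog}(n)$ in this exponent by exploiting the true dependence.

### A. Preliminaries

Let $L=\lceil\ln n\rceil$, and let $D(\cdot\|\cdot)$ denote relative entropy. The standard results that we use are stated in the appendix. Call $Y$ *typical* if
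$$\max_a|Z_a|\le L\sqrt V\qquad\text{and}\qquad\Big|\sum_aZ_a^2-\frac{mV}2\Big|\le\frac{mV}L.$$
Let $\mathcal R$ be the event that $Y$ is typical and all entries of $A$ are at most $L$.

**Lemma 4.** *W.h.p., $\mathcal R$ holds, $|T_a-k/2|\le L\sqrt k$ for all $a$, and uniformly in $i\ne j$,*
$$\sum_a\left(A_{ai}-\tfrac12\right)^2=\left(\tfrac12+o(1)\right)m,\qquad\|A_i-A_j\|^2=(1+o(1))m.$$

*Proof.* We have $n^{\Omega(1)}\le m\le n^{O(1)}$ and $\mathbb P(A_{ai}>L)\le1/L!=n^{-\omega(1)}$. By Bernstein's inequality and the Gaussian tail bound, each bound on a single $T_a$ or $Z_a$ fails with probability $e^{-\Omega(L^2)}$. Chebyshev's inequality handles $\sum_aZ_a^2$, since $\mathbb EZ_a^4=O(V^2)$. The last two sums have independent terms with means $\frac12(1-\frac1n)$ and $1$. Truncate the entries at $L$, then apply Hoeffding's inequality and a union bound. ∎

**Lemma 5.** *In the noisy channel model, condition on $\sigma$ and $Y$. The rows of $A$ are independent. Row $a$ is the sum of two independent multinomial vectors with the following parameters.*

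| Trials | Cell probability if $\sigma_i=1$ | Cell probability if $\sigma_i=0$ |
|---|---|---|
| $Y_a$ | $(1-p)/(nr)$ | $q/(nr)$ |
| $\Gamma-Y_a$ | $p/(n(1-r))$ | $(1-q)/(n(1-r))$ |

*The conditional mean of $A_{ai}$ is $\frac12+(\sigma_i-k/n)Z_a/V$.*

*Proof.* Given their readings, the draws are independent, and Bayes' rule gives their distributions. The mean of $A_{ai}$ is affine in $Y_a$ and equals $\frac12$ at $Y_a=\Gamma r$. Its slope is the difference of the two cell probabilities, which is $\kappa(\sigma_i-k/n)/(nr(1-r))$. ∎

### B. An Entropy Inequality for Multinomial Distributions

Let $\mu$ be a multinomial distribution with $N$ trials and $d$ cells, where $n^{\Omega(1)}\le N\le n$. Suppose that the cell means $\alpha_1,\dots,\alpha_d$ lie in a fixed compact subset of $(0,\infty)$. Then $d=\Theta(N)$.

Let $\mu_j=\mathrm{Bin}(N,\alpha_j/N)$ be the marginals and let $\rho_j=\mathrm{Po}(\alpha_j)$. Their ratio is
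$$h_j(x)=\frac{\mu_j(x)}{\rho_j(x)}=\frac{N(N-1)\cdots(N-x+1)}{N^x}\Big(1-\frac{\alpha_j}N\Big)^{N-x}e^{\alpha_j}.$$
It follows that
$$h_j\le e^{\alpha_j}\ \text{ everywhere},\qquad h_j(x)=1+O(L^2/N)\ \text{ for }x\le L.\tag{2}$$

**Lemma 6.** *There is a constant $C$ such that every distribution $\nu$ on $\{x\in\{0,\dots,L\}^d:\sum_jx_j=N\}$, with marginals $\nu_j$, satisfies*
$$\Big(1-\frac{CL^6}N\Big)\sum_jD(\nu_j\|\mu_j)\le D(\nu\|\mu)+\frac{CL^6}N.$$

*Proof.* Write $D_j=D(\nu_j\|\mu_j)$ and define
$$w_j=\sum_{x\ge0}(1+x^2)\,|\nu_j(x)-\rho_j(x)|,\qquad W=\frac1N\sum_jw_j^2.$$
Pinsker's inequality, (2) and the Poisson tail give $w_j=O(L^2)(\sqrt{D_j}+L^2/N)$. Hence
$$W=O(L^4/N)\Big(1+\sum_jD_j\Big).\tag{3}$$

The distribution $\mu$ is $\bigotimes_j\rho_j$ conditioned on having sum $N$. This event has probability $b=\mathbb P(\mathrm{Po}(N)=N)=\Theta(N^{-1/2})$. Therefore
$$\Phi:=\mathbb E_\mu\prod_j\frac{\nu_j(X_j)}{\rho_j(X_j)}=\frac{(\nu_1*\dots*\nu_d)(N)}b.$$
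Apply the variational inequality $\mathbb E_\nu\ln f\le D(\nu\|\mu)+\ln\mathbb E_\mu f$ to the product in this display. We obtain
$$\sum_jD_j\le D(\nu\|\mu)+\ln\Phi-\sum_j\mathbb E_{\nu_j}\ln h_j.$$
By (3), it remains to prove
$$\ln\Phi-\sum_j\mathbb E_{\nu_j}\ln h_j\le O(L^2W+L^4/N).\tag{4}$$
Let $\epsilon_0>0$ be a small constant, to be fixed below.

*Case $W>\epsilon_0^2/4$.* We have $\ln\Phi\le\ln(1/b)=O(L)$. By (2), the sum in (4) is $O(L^2)$ in absolute value. This gives (4).

*Case $W\le\epsilon_0^2/4$.* Hats denote characteristic functions. For $|u|\le\pi$ let $z_j(u)=\hat\nu_j(u)/\hat\rho_j(u)-1$. Let $\Delta_j$ be the mean of $\nu_j$ minus $\alpha_j$, so that $|\Delta_j|\le w_j$. We have $\hat\nu_j(u)-\hat\rho_j(u)=\mathrm iu\Delta_j+O(u^2w_j)$ and $1/\hat\rho_j(u)=1+O(|u|)$. Thus
$$z_j(u)=\mathrm iu\Delta_j+O(u^2w_j).$$
Since $\nu$ lives on vectors with sum $N$, we have $\sum_j\Delta_j=0$. The linear terms cancel in the sum, and Cauchy–Schwarz yields
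$$\Big|\sum_jz_j\Big|=O(u^2N\sqrt W),\qquad\sum_j|z_j|^2=O(u^2NW).$$

Consider the polynomial $H(v)=\prod_j(1+vz_j)$ on the circle $|v|=R$, where $R=\epsilon_0/\sqrt W\ge2$. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives
$$|H(v)|\le\exp\big(O(\epsilon_0+\epsilon_0^2)u^2N\big)\le e^{u^2N/10}$$
if $\epsilon_0$ is small enough. By Cauchy's estimate, the coefficient of $v^\ell$ has modulus at most $R^{-\ell}e^{u^2N/10}$. Summing over $\ell\ge2$ gives
$$\prod_j(1+z_j)=1+\sum_jz_j+O(W)\,e^{u^2N/10}.\tag{5}$$

Multiply (5) by $e^{-\mathrm iuN}\prod_j\hat\rho_j(u)/(2\pi b)$ and integrate over $[-\pi,\pi]$. By Fourier inversion, the left side becomes $\Phi$ and the term $1$ becomes $1$. The term $1+z_j$ replaces a single factor $\hat\rho_j$ by $\hat\nu_j$, so it becomes $\mathbb E_{\mu_j}[\nu_j/\rho_j]=\mathbb E_{\nu_j}h_j$. Finally,
$$\Big|\prod_j\hat\rho_j(u)\Big|=e^{-N(1-\cos u)}\le e^{-u^2N/5},$$
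so the error term contributes $O(W/(b\sqrt N))=O(W)$. Consequently
$$\ln\Phi\le\Phi-1=\sum_j\mathbb E_{\nu_j}[h_j-1]+O(W).$$
By (2), $h_j-1-\ln h_j=O(L^4/N^2)$ on $\{0,\dots,L\}$. Summing over the $d$ cells proves (4). ∎

### C. Noisy Channel Model

We now prove Theorem 1 for the noisy channel. For later use, note that all estimates below remain uniform when $q=0$ and $p$ varies in a compact subset of $(0,1)$.

Fix $\sigma$ and a typical $Y$. Let $X^1,\dots,X^{2m}$ be the multinomial vectors of Lemma 5, with $N_1,\dots,N_{2m}$ trials, and let $P_\sigma$ be their joint law. Typicality gives $Y_a=(1+o(1))\Gamma r$ and $\Gamma-Y_a=(1+o(1))\Gamma(1-r)$. So every nonzero cell mean is $\Theta(1)$, and Lemma 6 applies after we delete the cells of probability zero.

Moreover, every $N_g$ is $\Omega(V)$. This implies $N_g=\Omega(k)$ and
$$\sum_g1/N_g=O(L).\tag{6}$$
An agent with bit zero has a cell only in vectors with $N_g=\Theta(n)$. Indeed, she has a cell in the first vector of a row only if $q>0$.

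Let $M_i$ be the law of $X_i=(X_i^g)_{g\le2m}$, which determines the column of agent $i$. For a large constant $C'$ put $\eta=C'L^6/k$ and $\eta'=C'L^6/n$. Set $\eta_i=\eta$ if $\sigma_i=1$, and $\eta_i=\eta'$ otherwise. Then $\eta_i\ge CL^6/N_g$ whenever agent $i$ has a cell in $X^g$.

**Lemma 7.** *For all sets $R_1,\dots,R_n\subseteq\{0,\dots,L\}^{2m}$,*
$$P_\sigma(X_i\in R_i\text{ for all }i)\le e^{O(L^7)}\prod_iM_i(R_i)^{1-\eta_i}.$$

*Proof.* We may assume that the event has positive probability. Let $\nu$ be $P_\sigma$ conditioned on it, and let $\mu^g$ be the law of $X^g$ under $P_\sigma$. The negative logarithm of the left side equals $D(\nu\|P_\sigma)$. By the chain rule, Lemma 6 and (6),
$$D(\nu\|P_\sigma)=\sum_g\mathbb E_\nu D\big(\nu_{X^g|X^{<g}}\,\|\,\mu^g\big)\ge\sum_i(1-\eta_i)\sum_g\mathbb E_\nu D\big(\nu_{X_i^g|X^{<g}}\,\|\,\mu_i^g\big)-O(L^7).$$
By convexity, conditioning only on $X_i^{<g}$ does not increase the expected divergences on the right. Since $M_i=\bigotimes_g\mu_i^g$, the inner sum is then at least $D(\nu_{X_i}\|M_i)$. This is at least $-\ln M_i(R_i)$, because $\nu_{X_i}$ is supported on $R_i$. ∎

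Let $Q_\sigma$ be the law under which all $X_i^g$ are independent Poisson variables with the same means as under $P_\sigma$.

**Lemma 8.** *Every deterministic $t$-bit protocol satisfies*
$$P_\sigma(\text{success},\ \max A_{ai}\le L)\le e^{O(L^7+tL^6)}\,Q_\sigma(\text{success})^{1/4}.$$

*Proof.* Let every agent also broadcast her guess. Success then corresponds to a set $E$ of leaves. The inputs that reach a leaf $\omega$ form a product set $\prod_iR_i^\omega$. Define
$$a_\omega=\prod_iM_i(R_i^\omega),\qquad b_\omega=\prod_{i:\sigma_i=0}M_i(R_i^\omega).$$

There are at most $2^{n(t+1)}$ leaves. We also have $\sum_\omega b_\omega\le2^{k(t+1)}$. To see this, give the agents with bit zero independent inputs with laws $M_i$, and let the other $k$ agents send fair coin flips. Then $\omega$ is reached with probability at least $2^{-k(t+1)}b_\omega$.

Apply Lemma 7 to each leaf, after intersecting $R_i^\omega$ with $\{0,\dots,L\}^{2m}$. The probability in question is at most $e^{O(L^7)}\sum_{\omega\in E}a_\omega^{1-\eta}b_\omega^{\eta-\eta'}$. Hölder's inequality with weights $1-\eta$, $\eta-\eta'$ and $\eta'$ gives
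$$\sum_{\omega\in E}a_\omega^{1-\eta}b_\omega^{\eta-\eta'}\le\Big(\sum_{\omega\in E}a_\omega\Big)^{1-\eta}2^{(k\eta+n\eta')(t+1)}\le M(E)^{1/2}\,e^{O((t+1)L^6)},$$
where $M=\bigotimes_iM_i$.

It remains to pass from binomial to Poisson entries. By (2) and the Poisson tail, a cell of $X^g$ satisfies $\mathbb E_\rho h^2=1+\mathbb E_\rho(h-1)^2=1+O(L^4/N_g^2)$. There are $O(N_g)$ such cells, so (6) gives $\mathbb E_{Q_\sigma}(dM/dQ_\sigma)^2\le e^{O(L^5)}$. By Cauchy–Schwarz, $M(E)\le e^{O(L^5)}Q_\sigma(E)^{1/2}$. ∎

**Lemma 9.** *Let $c<c^\star$. Uniformly over typical $Y$, every estimator $\hat\sigma$ that sees all of $A$ satisfies*
$$\mathbb E_\sigma\,Q_\sigma(\hat\sigma=\sigma)\le\exp\big(-n^{\beta(c)-o(1)}\big).$$

*Proof.* Under $Q_\sigma$ the columns are independent. By Lemma 5, the column of an agent with bit $b$ has law $Q^b=\bigotimes_a\mathrm{Po}(\alpha_{ba})$, where $\alpha_{ba}=\frac12+(b-k/n)\delta_a$ and $\delta_a=Z_a/V$. Typicality gives $\max_a|\delta_a|=o(1)$ and $\sum_a\delta_a^2=(c+o(1))\ln n$. We first bound
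$$s=\sum_{x\in\mathbb N_0^m}\min\{kQ^1(x),\,(n-k)Q^0(x)\}.$$
Let $\mathcal L=\ln(Q^1/Q^0)$. For every fixed real $u$,
$$\ln\mathbb E_{Q^0}e^{u\mathcal L}=\sum_a\big(\alpha_{0a}^{1-u}\alpha_{1a}^u-(1-u)\alpha_{0a}-u\alpha_{1a}\big)=\big(cu(u-1)+o(1)\big)\ln n.$$
Put $y=\min\{c,1-\theta\}$. The Gärtner–Ellis theorem gives $Q^0(\mathcal L>y\ln n)\ge n^{-(y+c)^2/(4c)-o(1)}$. This holds along every sequence of typical vectors, and hence uniformly. Since $\theta+y\le1$,
$$s\ge\min\{kn^y,\,n-k\}\;Q^0(\mathcal L>y\ln n)\ge n^{\theta-(c-y)^2/(4c)-o(1)}=n^{\beta(c)-o(1)}.$$

Let $Q^*=\min\{kQ^1,(n-k)Q^0\}/s$. Then $Q^1\ge\frac skQ^*$ and $Q^0\ge\frac s{n-k}Q^*$. We can therefore generate the columns as follows. Mark each agent independently, with probability $s/k$ if her bit is one and $s/(n-k)$ otherwise. Marked agents draw their columns from $Q^*$. The others draw from the normalized remainder of $Q^1$ or $Q^0$.

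Let $K_1$ and $K_0$ count the marked ones and zeros. Both are binomial with mean $s$, so both are at least $s/2$ except with probability $2e^{-s/8}$. Reveal all columns, the marks, and the bits of the unmarked agents. All placements of the $K_1$ ones among the marked agents remain equally likely. Their number is $\binom{K_0+K_1}{K_1}\ge2^{\min\{K_0,K_1\}}$. The success probability is thus at most $2e^{-s/8}+2^{-s/2}$. ∎

*Proof of Theorem 1 for the noisy channel.* Fix the seed and a typical $Y$. The ground truth is still uniform. Average Lemma 8 over $\sigma$, then apply Jensen's inequality and Lemma 9. For $t\le n^{\beta(c)-\varepsilon}$ we obtain
$$\mathbb P(\text{success},\,\mathcal R)\le\exp\Big(O(L^7+tL^6)-\tfrac14n^{\beta(c)-o(1)}\Big)=\exp\big(-n^{\beta(c)-o(1)}\big).\tag{7}$$
Lemma 4 completes the proof. ∎

### D. Noisy Query Model

We prove Theorem 1 for Gaussian noise. By passing to subsequences, we may assume that $\lambda^2/k$ converges in $[0,\infty]$.

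*Case $\lambda^2=o(k)$.* Here $V=(1+o(1))V_0$. Given noiseless results, the agents can add the noise themselves using the shared seed. The claim follows from the case $p=q=0$.

*Case $\lambda^2=\Theta(k)$.* We imitate the noise by a Z-channel. Define $p$ by $kp/(1-p)=2\lambda^2$. Then $p$ stays in a compact subset of $(0,1)$, and both models have the same $V$.

From Z-channel results $Y'_a$ the agents form $Y_a=(Y_a'+U_a)/(1-p)$, where the $U_a$ are shared, independent and uniform on $[-\frac12,\frac12)$. They run the given protocol on $Y$. This is a $t$-bit protocol for the Z-channel. Write $\mathbb P'$ for the resulting law of $(\sigma,A,Y)$ and $\mathbb P$ for the law under Gaussian noise.

Given $(\sigma,A)$, the results are independent under both laws. Let $f_a$ and $f_a'$ be the densities of $Y_a$ under $\mathbb P$ and $\mathbb P'$. Suppose that $|T_a-k/2|\le L\sqrt k$, and let $I_a=[T_a-L\sqrt k,\,T_a+L\sqrt k]$. The variable $Y_a'/(1-p)$ has mean $T_a$ and variance $\lambda^2(1+O(L/\sqrt k))$. The local limit theorem gives $f_a/f'_a=1+O(L^3/\sqrt k)$ on $I_a$. Bernstein's inequality gives $\int_{I_a}f'_a=1-n^{-\omega(1)}$. Hence
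$$\int_{I_a}\frac{f_a^2}{f_a'}=\int_{I_a}\frac{(f_a-f_a')^2}{f'_a}+2\int_{I_a}f_a-\int_{I_a}f_a'\le1+O(L^6/k).$$

Let $\mathcal B$ be the event that $|T_a-k/2|\le L\sqrt k$ and $Y_a\in I_a$ for all $a$, and that the Z-channel event $\mathcal R$ holds for $A$ and the rounded values of $(1-p)Y_a$. As $m=O(kL)$, Cauchy–Schwarz and (7) yield
$$\mathbb P(\text{success},\,\mathcal B)\le e^{O(L^7)}\,\mathbb P'(\text{success},\,\mathcal B)^{1/2}=o(1).$$
The normalized Z-channel results computed from the rounded values equal $Y_a-k/2+O(1)$. So the estimates in the proof of Lemma 4 give $\mathbb P(\mathcal B)=1-o(1)$.

*Case $\lambda^2=\omega(k)$.* Now $m=(4c+o(1))\lambda^2\ln n$, and we show that even a central decoder fails. Fix $\sigma$ and a matrix $A$ that satisfies the two displayed estimates of Lemma 4. The Gaussian variables $G_i=\sum_a(A_{ai}-\frac12)\xi_a$ have variance $O(\lambda^2m)$ and satisfy $\mathbb E(G_i-G_j)^2=(1+o(1))\lambda^2m$.

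Apply the bound on Gaussian maxima to $G_j$ over the zeros and to $-G_i$ over the ones. W.h.p. there are agents with $\sigma_i=1$ and $\sigma_j=0$ such that
$$\langle A_j-A_i,\xi\rangle=G_j-G_i\ge(1+\sqrt\theta-o(1))\,\lambda\sqrt{m\ln n}.$$
On the other hand, $\frac12\|A_j-A_i\|^2=(\sqrt c+o(1))\lambda\sqrt{m\ln n}$, and $\sqrt c<1+\sqrt\theta$. Thus $\|\xi-(A_j-A_i)\|<\|\xi\|$, so exchanging the two bits strictly increases the likelihood. The maximum likelihood decoder fails w.h.p., and it is optimal under the uniform prior. ∎

### E. Algorithmic Achievability

**Lemma 10.** *Let $c>1-\theta$ and $\delta>0$. Run on $(2c+o(1))V\ln n$ queries, Algorithm 1 misclassifies at most $n^{\beta(c)+\delta}$ agents w.h.p.*

*Proof.* Put $w_a=2Z_a/V$. In the noisy channel model, condition on $(\sigma,Y)$ and put $\delta_a=Z_a/V$. In the noisy query model, condition on $(\sigma,T,Y)$ and put $\delta_a=(T_a-k/2)/V_0$. We use Lemma 5, with $p=q=0$ in the second case. It shows that the entries of column $i$ are independent, and that $A_{ai}$ is a sum of independent Bernoulli variables with total mean $\alpha_a=\frac12+(\sigma_i-k/n)\delta_a$.

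W.h.p. the values we condition on satisfy $\max_a(|w_a|+|\delta_a|)=o(1)$ and
$$\sum_aw_a^2=(4c+o(1))\ln n,\qquad\sum_aw_a\delta_a=(2c+o(1))\ln n.$$
This follows from Lemma 4, except for the last sum under Gaussian noise. That sum has mean $m/V$ and variance $O(m/(VV_0))=o(1)$.

For every fixed real $u$ we get
$$\ln\mathbb Ee^{u\psi_i}\le\sum_a\Big(\alpha_a(e^{uw_a}-1)-\frac{uw_a}2\Big)=\big(2cu(\sigma_i-k/n)+cu^2+o(1)\big)\ln n.$$
So for fixed $x>0$, the value $\psi_i/\ln n$ deviates from $2c(\sigma_i-k/n)$ by at least $x-o(1)$ with probability at most $n^{-x^2/(4c)+o(1)}$. The threshold is at distance $c+1-\theta+o(1)$ for zeros and $c-1+\theta+o(1)$ for ones. The expected number of errors is therefore at most
$$n^{1-(c+1-\theta)^2/(4c)+o(1)}+n^{\theta-(c-1+\theta)^2/(4c)+o(1)}=n^{\beta(c)+o(1)}.$$
Markov's inequality finishes the proof. ∎

Theorem 2(a) follows, because $\beta(c)<0$ for $c>c^\star$.

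**Lemma 11.** *Let $1\le s=o(n)$ and let $B$ be a fixed set of at least $sL^9$ queries. Suppose that $\tau$ is computed from the queries outside $B$ and has at most $s$ errors w.h.p. Then w.h.p., uniformly in $i$,*
$$\varphi_i(B,\tau)=\sigma_i+\frac2{|B|}\sum_{a\in B}\left(A_{ai}-\tfrac12\right)\xi_a+o(1).$$

*Proof.* Condition on $\sigma$ and on a value of $\tau$ with at most $s$ errors. The rows in $B$ keep their original law. Let $e=\sigma-\tau$ and $S_a=\sum_j(A_{aj}-\frac12)e_j$. By (1), we must show that $\frac2{|B|}\sum_{a\in B}(A_{ai}-\frac12)S_a=e_i+o(1)$.

The multinomial covariances give
$$2\,\mathbb E\big[(A_{ai}-\tfrac12)S_a\big]=e_i-\frac1n\sum_je_j=e_i+o(1).$$
The variable $S_a$ is a sum of $\Gamma$ independent centered terms, bounded by $2$ and with total variance at most $s/2$. By Bernstein's inequality, $|S_a|\le L^2\sqrt s$ except with probability $n^{-\omega(1)}$.

We may therefore truncate the products $(A_{ai}-\frac12)S_a$ at $\pm L^3\sqrt s$. W.h.p. this changes none of them, and it changes their means by $n^{-\omega(1)}$. By Hoeffding's inequality, their average deviates from its mean by $L^{-1/2}$ with probability $\exp(-\Omega(|B|/(sL^7)))=n^{-\omega(1)}$. Take a union bound over $i$. ∎

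*Proof of Theorem 2(b).* Let $c'=c(1-1/J)$. Since $c'>1-\theta$, we have $\beta(c')<\theta$. By Lemma 10, Lemma 11 applies to every block with $s=n^b$ for some $0<b<\theta$. W.h.p., the average in step 3 equals $\sigma_i+N_i+o(1)$ for all $i$, where
$$N_i=\frac2m\sum_a\left(A_{ai}-\tfrac12\right)\xi_a.$$

Fix $(A,\sigma)$ satisfying the bounds on $A$ and $T$ in Lemma 4. Every $\xi_a$ then has variance $(1+o(1))V_1/2$, so $N_i$ has variance $(1+o(1))V_1/m$. Since $V_1\le V$, our assumption gives $c\ge(1+\varepsilon/c^\star)c^\star V_1/V$. So for some constant $\varepsilon'>0$, the variance of $N_i$ is at most $1/(2(1+\varepsilon')c^\star\ln n)$.

The variable $N_i$ is either Gaussian or a sum of independent centered terms of size $O(L/m)=o(1/\ln n)$. In both cases, for fixed $x>0$,
$$\mathbb P\big(|N_i|\ge x-o(1)\big)\le n^{-(1+\varepsilon')c^\star x^2+o(1)}.$$
Use $x=1/(1+\sqrt\theta)$ for the zeros and $x=\sqrt\theta/(1+\sqrt\theta)$ for the ones. The resulting probabilities are $o(1/n)$ and $o(1/k)$, and a union bound applies. ∎

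*Proof of Theorem 3.* By Theorem 1, it suffices to give an $n^{\beta(c)+\varepsilon}$-bit protocol for every small $\varepsilon>0$.

*Case $c>1-\theta$.* We have $\beta(c)<\theta$ and may assume $\varepsilon<\theta-\beta(c)$. Put $s=n^{\beta(c)+\varepsilon/2}$ and reserve a set $B$ of $\lceil sL^9\rceil=o(m)$ queries. On the other queries, Algorithm 1 yields an estimate $\tau$ with at most $s$ errors w.h.p. Since $\xi=0$, Lemma 11 shows that rounding $\varphi_i(B,\tau)$ recovers all bits w.h.p. Each agent sends $O(sL^{10})\le n^{\beta(c)+\varepsilon}$ bits.

*Case $c\le1-\theta$.* Now $\theta<1$ and $\beta(c)=\theta$. Every agent broadcasts her column, using $O(m\ln n)=n^{\theta+o(1)}$ bits. The agents then search for a consistent vector of weight $k$. Its uniqueness is known [2], and we include a short argument.

Consider a competitor at Hamming distance $2\ell$ from $\sigma$. In one query, the difference of the two sums has characteristic function $(1-\frac{2\ell}n(1-\cos u))^\Gamma$. For $|u|\le\pi$ this lies in $[0,e^{-2\ell u^2/\pi^2}]$. By Fourier inversion, the sums agree with probability at most $\sqrt{\pi/(8\ell)}$. The expected number of consistent competitors is thus at most
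$$\sum_{\ell=1}^kn^{2\ell}\Big(\frac\pi{8\ell}\Big)^{m/2}\le k\,e^{2\sqrt k\ln n-\Omega(m)}+k\,e^{2k\ln n-\Omega(m\ln n)}=o(1),$$
where we split the sum at $\ell=\sqrt k$. ∎

## V. Conclusion

On the pooling graph of [1], the greedy approach with a weighted score is asymptotically optimal among all protocols with $n^{o(1)}$ bits per agent. Without noise, the price of doing better has a simple description: up to a factor $n^{o(1)}$, the budget of each agent must equal the number of mistakes that are left to correct.

The role of the query nodes matters. If they stay active, as in approximate message passing, each of them can compute and announce its own residual in Algorithm 2. Every agent then broadcasts only a constant number of bits. For $c<c^\star$ in the range of Theorem 2(b), one round of feedback through the query nodes thus achieves what the agents alone can achieve only with polynomially many rounds of $O(\ln n)$-bit broadcasts.

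Our results are asymptotic and concern this pooling graph only. Under noise the threshold $m^\star$ is sharp, but we have not shown that the exponent $\beta(c)$ is. It remains open whether, on the Z-channel with $p>0$, every $c<c^\star$ already forces $k^{1-o(1)}$ bits.

## Appendix

**Bernstein and Hoeffding inequalities [18].** Let $S$ be a sum of $N$ independent centered variables, each at most $b$ in absolute value, with total variance at most $v$. For $x>0$,
$$\mathbb P(|S|\ge x)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big),\qquad\mathbb P(|S|\ge x)\le2\exp\Big(-\frac{x^2}{2Nb^2}\Big).$$

**Gaussian maxima.** Let $G_1,\dots,G_N$ be centered and jointly Gaussian, with variances $O(v)$ and $\mathbb E(G_i-G_j)^2\ge v$ for $i\ne j$. As $N\to\infty$, w.h.p. $\max_iG_i\ge(1-o(1))\sqrt{v\ln N}$. The Sudakov–Fernique comparison with independent $\mathcal N(0,v/2)$ variables gives this bound in expectation. The Gaussian Poincaré inequality bounds the variance of the maximum by $O(v)$.

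**Gärtner–Ellis theorem [19, Theorem 2.3.6].** Suppose that $\ln\mathbb Ee^{u\mathcal L_n}/\ln n\to\Lambda(u)$ for all real $u$, where $\Lambda$ is finite and differentiable. Let $\Lambda^*(x)=\sup_u(ux-\Lambda(u))$. Every open set $G$ satisfies $\mathbb P(\mathcal L_n/\ln n\in G)\ge n^{-\inf_G\Lambda^*-o(1)}$. For $\Lambda(u)=cu(u-1)$ we have $\Lambda^*(x)=(x+c)^2/(4c)$.

**Local limit theorem (de Moivre–Laplace).** Let $p$ lie in a compact subset of $(0,1)$ and let $v=Tp(1-p)$. For integers $j=T(1-p)+z\sqrt v$ with $|z|=o(T^{1/6})$,
$$\mathbb P\big(\mathrm{Bin}(T,1-p)=j\big)=\frac{e^{-z^2/2}}{\sqrt{2\pi v}}\Big(1+O\Big(\frac{1+|z|^3}{\sqrt T}\Big)\Big).$$
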